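# Joining Private Data Without Shared Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a published, differentially private table be joined with another table when the two record identities differently? We model identifiers as points in Euclidean space and assume that two records of one person are within distance $1$, while records of different people are at least $c$ apart. For tables of at most $n$ rows and a constant number of sender labels, we give a non-interactive, purely $\varepsilon$-private sketch that answers bounded linear queries over the join with additive error $\tilde O(n^{1/2+5/c}/\varepsilon)$, in any dimension. The same sketch supports model training. We prove that this exponent has the right form. For constant $c$ and $\varepsilon\le1$, with $\delta\le n^{-2}$ and dimension at least $48\ln n$, the optimal additive error for the size of the join is $n^{1/2+\Theta(1/c)}$. If a constant relative error is also allowed, it becomes $n^{1/2+\Theta(1/c^2)}$. Finally, there is a constant $c_0>1$ below which, in dimension a large multiple of $\log n$, no private sketch can distinguish an empty join from one that matches every row of the sender.

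## 1 Introduction

What can two organizations learn about the people they have in common if they share no exact key? A hospital and an employer may both store names and addresses, but with different spellings, abbreviations and typing errors. Without privacy, they would map each record to a vector and link the vectors that are close. Can the hospital instead publish one private summary, from which the employer recovers statistics of the linked table without ever identifying a link?

**The Repository Setting.** Cook, Shyani and Mishra [1] introduced this setting for exact keys. A sender S publishes a differentially private sketch of its table $D_S$. Later, a receiver R combines the sketch with its own table $D_R$, with no further help from S. Their private count sketch answers linear queries with error $O(\sqrt{kn}/\varepsilon)$ when S's value column has $k$ possible values. It hashes each identifier, so one changed character removes a person from the join.

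We replace equality of identifiers by a separation promise (Definition 3.1): matching identifiers are within distance $1$, and all others are at least $c>1$ apart. The tables are otherwise arbitrary. In particular, values may be correlated with identifiers, a concern raised in [1, Appendix I.2]. Under the promise, non-private linkage makes no mistakes, so every error bounded below is a cost of privacy.

**Problem statement.** Let $J$ be the join, and let $\mathrm{Sum}(f)=\sum_{(x,y)\in J}f(x,y)$.

**Problem 1.1.** *Publish one private sketch of $D_S$ that lets the holder of any $D_R$ satisfying the promise solve the following two subproblems.*

**Subproblem 1.2** (Linear Queries). *Given a bounded function $f$, estimate $\mathrm{Sum}(f)$.*

**Subproblem 1.3** (Optimization Queries). *Given a class $\mathcal F$ of bounded functions, find one that nearly minimizes $\mathrm{Sum}(f)$.*

**Contributions.** We measure error as $\alpha|J|+E$, a relative part plus an additive part. For $1/n\le\alpha\le1/2$, the governing quantity is
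$$\Lambda=\frac{\ln n}{c^2}+\frac{\sqrt{\ln n\,\ln(1/\alpha)}}{c}.$$

(1) **Method.** We give a purely $\varepsilon$-private sketch with $E=\tilde O(e^{O(\Lambda)}\sqrt{kn}/\varepsilon)$ for linear queries (Theorem 5.1). The receiver turns it into a weighted training set, which solves optimization queries (Theorem 6.1).

(2) **Optimality.** Suppose $\varepsilon\le1$, $\delta\le n^{-2}$, and the dimension is at least $48\ln n$. Then every $(\varepsilon,\delta)$-private sketch, of any size, has $E=\Omega(\min\{e^{\Omega(\Lambda)}\sqrt n/\varepsilon,\ n^{0.9}\})$, even for estimating $|J|$ (Theorem 7.1). For fixed $c$ and $\varepsilon$, as $n\to\infty$, the optimal error is therefore as follows.

| Identifiers | Relative error allowed | Optimal additive error |
|---|---|---|
| exact (known, see §2) | none | $n^{1/2}$ |
| $c$-separated | constant $\alpha\le1/2$ | $n^{1/2+\Theta(1/c^2)}$ |
| $c$-separated | none | $n^{1/2+\Theta(1/c)}$ |

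The exponent $1/c^2$ is familiar from locality-sensitive hashing. The larger exponent $1/c$ is the cost of counting all matches equally, whether they are close or only just within range. The constants inside $\Theta(\cdot)$ are absolute, and we do not match them.

(3) **A phase transition.** For $c>10$ the error is $o(n)$. For $c$ below an absolute constant $c_0>1$, in dimension a large multiple of $\log n$, a private sketch cannot distinguish an empty join from one that uses all $\lfloor n/6\rfloor$ rows of the sender (Theorem 7.3). This holds even with $\varepsilon=\frac12\ln n$.

## 2 Related Work

**Private joins.** The model and the two subproblems come from [1], as does the idea of training on a dataset with signed weights. For exact identifiers and constant $\varepsilon$, error of order $\sqrt n$ is necessary by reconstruction attacks [2]. Up to a logarithm, this remains true for interactive protocols that protect both parties [3]. Those bounds have no dependence on $c$. We know of no earlier error bound that quantifies the cost of inexact identifiers in this setting.

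**Private record linkage.** Bloom filter encodings [4] and their noisy variants [5] release one encoding per record. Ziyad et al. [6] examine the gap between protecting the bits of such an encoding and protecting a person. Cryptographic protocols [7] are interactive and reveal the matching records by design. We require that the presence of an entire row be hidden.

**Private similarity queries.** Sums of a smooth kernel can be released privately through Gaussian process noise [8], locality-sensitive hashing [9], or random features [10, 11]. Private near neighbor counting [12] handles a gap between two radii. Section 4.1 explains why neither kind of guarantee solves Problem 1.1.

**Unaligned databases.** The broken sample problem asks whether two unordered samples are correlated, and it has been analyzed through the spectrum of the correlation operator [13, 14]. There both samples are fully visible. Our lower bounds use the same spectrum, but one sample is seen only through an arbitrary private mechanism.

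**Techniques.** Our sketch combines random Fourier features [15], the exponential mechanism [16], and classical Richardson extrapolation. Chebyshev polynomials have been used to amplify distance gaps [17] and to obtain matching estimators and hard distributions [18]. Noise operators underlie lower bounds for locality-sensitive hashing [19], and matrix factorizations characterize linear queries under non-interactive local privacy [20]. The main new tools here are Lemma C.1, which extracts a kernel from any private sketch, and the planting construction in Appendix D.

## 3 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$ and $L=\ln n$. The Chebyshev polynomial of degree $q$ is $T_q$, so $T_q(\cos z)=\cos qz$ and $T_q(\cosh z)=\cosh qz$. All constants in $O(\cdot)$ are absolute.

**Datasets.** The sender's rows are pairs $(b,y)\in\mathbf R^d\times[k]$. The receiver's rows are pairs $(a,x)\in\mathbf R^d\times X$, where $X$ is arbitrary. Accuracy statements assume a public bound $n\ge2$ on the size of each table.

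**Definition 3.1.** A row of $D_R$ and a row of $D_S$ *match* if $\|a-b\|\le1$. The pair of tables is *$c$-separated* if every row has at most one match, and any two distinct rows that do not form a match, in the same table or in different tables, have identifiers at distance at least $c$. The *join* $J$ is the multiset of value pairs $(x,y)$ of the matches.

For example, take bit strings in which matches differ in at most $r$ positions and non-matches in at least $R$. After scaling, they give $c=\sqrt{R/r}$. Our upper bounds cover this case. Our lower bounds use real vectors.

**Differential privacy** [21]. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$, whenever $D'$ results from adding a row to $D$ or deleting one. Privacy is *pure* if $\delta=0$. It must hold for all finite tables, separated or not. Mechanisms are Markov kernels into a standard Borel space, and public randomness counts as part of the output.

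**Definition 3.2.** A mechanism and an estimator are *$(\alpha,E)$-accurate* if, on every $c$-separated pair with at most $n$ rows per table, the estimate computed from $D_R$ and the sketch is within $\alpha|J|+E$ of $|J|$ with probability at least $2/3$.

## 4 Method Overview

### 4.1 Intuition and alternative approaches

Suppose R only wants to estimate $|J|$.

**Count near neighbors.** R could ask a private near neighbor structure about each of its rows and add the answers. Each true answer is $0$ or $1$, which is below the guaranteed error of a single query. The resulting guarantee on the sum is vacuous.

**Use one kernel.** S could release a private sum of the kernels $e^{-t\|a-b\|^2}$. Taking $t=2L/c^2$ suppresses all $n^2$ non-matches. But a match then receives a weight anywhere between $n^{-2/c^2}$ and $1$, depending on a distance that R does not know.

**Solution: extrapolate across kernels.** At $t=0$ every match has weight $1$. We use several values $t\ge2L/c^2$ and extrapolate polynomially to $t=0$. For a match, the kernel varies slowly with $t$, so the extrapolated value is close to $1$. For a non-match, all the values used are tiny, so the extrapolated value stays small. Extrapolation amplifies the privacy noise, and §7 shows that such amplification cannot be avoided.

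### 4.2 Protocol

Fix $\varepsilon\in(0,1]$ and $\alpha\in[1/n,1/2]$. Set
$$t_0=\frac{2L}{c^2},\qquad q=\big\lceil\max\{20t_0,\log_2(1/\alpha)\}\big\rceil,\qquad t_j=t_0+\frac q8\Big(1-\cos\frac{j\pi}{q}\Big)\quad(0\le j\le q),$$
$$w_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad\Gamma=\sum_j|w_j|,\qquad K(u)=\sum_jw_je^{-t_ju}.$$

**Lemma 4.1.** *We have $|K(u)-1|\le\alpha$ for $0\le u\le1$, and $|K(u)|\le\Gamma/n^2$ for $u\ge c^2$. Moreover, $1\le\Gamma\le e^{4\sqrt{qt_0}}\le e^{51\Lambda}$.*

*Proof.* $K(u)$ is the value at $t=0$ of the polynomial interpolating $t\mapsto e^{-tu}$ at $t_0,\dots,t_q$. The nodes have mean $t_0+q/8\le0.175q$. For $u\le1$, the interpolation remainder formula and the AM–GM inequality give
$$|K(u)-1|\le\frac{\prod_jt_j}{(q+1)!}\le(0.175e)^{q+1}\le2^{-q}\le\alpha.$$
For $u\ge c^2$, each $e^{-t_ju}$ is at most $n^{-2}$.

The weight $w_j$ has sign $(-1)^j$, and the polynomial $T_q(1-8(t-t_0)/q)$ equals $(-1)^j$ at $t_j$. Hence $\Gamma=T_q(1+8t_0/q)\ge1$. Since $\cosh z\ge1+z^2/2$, this is at most $e^{4\sqrt{qt_0}}$. The last bound follows from $q\le2\max\{20t_0,\log_2(1/\alpha)\}$. ∎

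**Features.** Let $N=kn$ and $m=\lceil8N^2\ln N\rceil$. For $0\le j\le q$, $l\in[m]$ and $y\in[k]$, independently draw $\omega_{jl}\sim\mathcal N(0,2t_jI_d)$ and a uniform phase $\theta_{jly}\in[0,2\pi)$. Put $\chi_{jl}(b,y)=\exp(\mathrm i\,\omega_{jl}\cdot b+\mathrm i\,\theta_{jly})$. Then
$$\mathbf E\big[\overline{\chi_{jl}(a,y)}\,\chi_{jl}(b,y')\big]=\mathbf 1[y=y']\,e^{-t_j\|a-b\|^2}.\tag{1}$$
Define the unit vector
$$\Phi(b,y)=\Big(\sqrt{|w_j|/(\Gamma m)}\;\chi_{jl}(b,y)\Big)_{j,l},$$
viewed as an element of $\mathbf R^{2(q+1)m}$. Let $\Phi^\pm$ be $\Phi$ with block $j$ multiplied by the sign of $w_j$. Finally, set $M=1+5\sqrt L$ and $\eta=\varepsilon/(2M)$, and let $\mathrm{clip}$ be the projection onto $[-M,M]$.

---
**Algorithm 1** `Sender`

1. Draw the frequencies and phases.
2. Sample $C\in\mathbf R^{2(q+1)m}$ with density proportional to
$$\exp\Big(-\tfrac12\|C\|^2+\eta\sum_{(b,y)\in D_S}\mathrm{clip}\big(\langle C,\Phi(b,y)\rangle\big)\Big).$$
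3. Publish $C$, the frequencies, the phases and the parameters.

---

**Proposition 4.2.** *Algorithm 1 is $(\varepsilon,0)$-private on all tables.*

*Proof.* The frequencies and phases do not depend on the data. One row changes the unnormalized density pointwise by a factor between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. The normalizing constant changes by a factor in the same range. ∎

## 5 Linear queries

---
**Algorithm 2** `ReceiverLinearQueries`

1. For each $(a,x)\in D_R$ and $y\in[k]$, set $\mathrm{wt}(a,y)=(\Gamma/\eta)\langle\Phi^\pm(a,y),C\rangle$.
2. Return $\widehat{\mathrm{Sum}}(f)=\sum_{(a,x)\in D_R}\sum_{y\in[k]}\mathrm{wt}(a,y)f(x,y)$.

---

**Theorem 5.1.** *Let $(D_R,D_S)$ be $c$-separated, with at most $n$ rows each. Let $\mathcal F$ be a finite set of functions $X\times[k]\to[-1,1]$, chosen independently of the sketch. Let $\beta\in(0,1)$, and suppose $z=\ln(4|\mathcal F|/\beta)\le n$. With probability at least $1-\beta-4/n^2$, every $f\in\mathcal F$ satisfies*
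$$\big|\widehat{\mathrm{Sum}}(f)-\mathrm{Sum}(f)\big|\le\alpha|J|+O\Big(\frac{\Gamma\sqrt{knz\ln n}}{\varepsilon}\Big).$$

The proof is in Appendix B.

**Corollary 5.2.** *Under the same assumptions, the purely additive error $O(n^{1/2+5/c}\sqrt{kz\ln n}/\varepsilon)$ is achievable for every $c>1$.*

*Proof.* If $c<10$, answer $0$. Otherwise take $\alpha=n^{-1/2}$, so that $\alpha|J|\le\sqrt n$. Then $q\le0.722L+1$, so $4\sqrt{qt_0}\le(4.81L+3.4)/c$ and $\Gamma\le2n^{5/c}$. ∎

**Cost.** The vector $C$ has $O(k^2n^2\log^2(kn))$ coordinates. We do not give an efficient exact sampler for Algorithm 1. If $\delta>0$ is acceptable, S can instead publish $\eta\sum\Phi(b,y)$ plus standard Gaussian noise, with $\eta=\varepsilon/(2\sqrt{\ln(2/\delta)})$. This is $(\varepsilon,\delta)$-private [22] and takes polynomially many arithmetic operations. Appendix B, without its second step, gives the same error bound with $\ln(2/\delta)$ in place of $\ln n$.

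## 6 Optimization

The weights in Algorithm 2 do not depend on $f$. R can therefore pass the weighted examples $(\mathrm{wt}(a,y),x,y)$ to a learner that accepts signed weights, and obtain $\hat f\in\arg\min_{f\in\mathcal F}\widehat{\mathrm{Sum}}(f)$.

**Theorem 6.1.** *Take tables as in Theorem 5.1. Let $\mathcal F$ be a fixed class of functions into $[-1,1]$ with at most $N_{\mathcal F}$ distinct restrictions to $\{x:(a,x)\in D_R\}\times[k]$. With probability at least $1-\beta-4/n^2$,*
$$\mathrm{Sum}(\hat f)-\min_{f\in\mathcal F}\mathrm{Sum}(f)\le2\alpha|J|+O\Big(\frac{\Gamma\sqrt{kn\ln(4N_{\mathcal F}/\beta)\ln n}}{\varepsilon}\Big).$$

*Proof.* Both sums depend only on the restriction of $f$. Apply Theorem 5.1 to one representative of each restriction. Minimizing a uniformly accurate estimate loses at most twice its error. If $\ln(4N_{\mathcal F}/\beta)>n$, the claim holds because the excess loss is at most $2n$. ∎

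A class of binary classifiers with VC dimension $v\ge1$ has $N_{\mathcal F}\le n^v+1$, by Sauer's lemma. So for $c\ge10$ and $\alpha=n^{-1/2}$, with probability $1-O(1/n)$, the learned classifier makes $O(n^{1/2+5/c}\sqrt v\,\ln n/\varepsilon)$ more mistakes on the true join than the best classifier in the class.

## 7 Lower bounds

The results in this section place no limit on the sketch's size or on either party's running time. They hold already for $k=1$.

**Theorem 7.1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $c>1$, $d\ge48\ln n$, $0<\varepsilon\le1$ and $\delta\le n^{-2}$. Every $(\varepsilon,\delta)$-private, $(\alpha,E)$-accurate scheme satisfies*
$$E\ge\frac1{200}\min\Big\{\frac{e^{\Lambda/1600}\sqrt n}{\varepsilon},\ n^{0.9}\Big\}\quad\text{if }\ \frac1n\le\alpha\le\frac12,$$
$$E\ge\frac1{200}\min\Big\{\frac{n^{1/2+1/(90c)}}{\varepsilon},\ n^{0.9}\Big\}\quad\text{if }\ \alpha=0.$$

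**Corollary 7.2.** *Under the same conditions on $n,c,d,\varepsilon,\delta$, the second bound also holds for any private scheme that solves Subproblem 1.3 with excess loss at most $E$, with probability $2/3$. This is so even when $\mathcal F$ consists of two functions into $[-1,1]$.*

The proofs are in Appendix C. Given any scheme, we consider the mixed second difference of its expected output when R gains an identifier $a$ and S gains an identifier $b$. This is a kernel in $(a,b)$. The randomness of the other rows limits its low-frequency part, and privacy limits its high-frequency part. We then choose two distributions of match distances that give different join sizes but almost the same high frequencies.

When $c$ is close to $1$, the low frequencies can be hidden as well.

**Theorem 7.3.** *There are absolute constants $c_0>1$ and $d_0$ with the following property. Let $1<c\le c_0$ and $d\ge d_0\ln n$. There are two distributions on $c$-separated pairs, with $|D_R|\le n$ and $|D_S|=\lfloor n/6\rfloor$, such that:*

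1. *under the first, the join is empty;*
2. *under the second, every row of $D_S$ has a match;*
3. *for every $(\varepsilon,\delta)$-private $\mathcal M$ with $\varepsilon\le\frac12\ln n$ and $\delta\le n^{-2}$, the two laws of $(D_R,\mathcal M(D_S))$ are at total variation distance $o(1)$ as $n\to\infty$.*

The proof is in Appendix D. It gives a value of $c_0$ extremely close to $1$, so it establishes that a transition exists without locating it.

**Future Work.** The constants in the exponents remain open, as does the location of the transition in $[c_0,10]$. Practical use would require a sketch of near-linear size and some tolerance for rows that violate the separation promise.

# Appendices

## A Some Useful Definitions and Theorems

### A.1 Poisson processes

Let $A\sim\mathrm{Poi}(\nu)$ be a Poisson process with finite intensity measure $\nu$. Write $A+a$ for $A$ with the point $a$ added, and $\nabla_aF(A)=F(A+a)-F(A)$. We use three standard facts, in which $F$ is bounded and measurable. For the first two, see [23, Chapters 18–19].

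**(P1)** If $\nu_\theta$ is affine in $\theta$, with derivative $\dot\nu$, then $\frac{d}{d\theta}\mathbf E_\theta F=\int\mathbf E_\theta[\nabla_aF]\,\dot\nu(da)$.

**(P2)** $\mathrm{Var}\,F=\sum_{r\ge1}\frac1{r!}\int(\mathbf E\,\nabla_{a_1}\cdots\nabla_{a_r}F)^2\,d\nu^{\otimes r}$.

**(P3)** Let $\mu$ be a probability measure, and let $I,I'\ge0$ be bounded functions with $I$ bounded away from zero. Then $\mathrm{Poi}(I'\mu)$ has a density $Y$ with respect to $\mathrm{Poi}(I\mu)$, and $\mathbf EY^2=\exp\int(I'-I)^2/I\,d\mu$ under the latter law.

### A.2 Gaussian space

From now on, $\mu=\mathcal N(0,I_d)$. For $s\ge0$, let $P_s$ be the law of $(a,\ e^{-s}a+\sqrt{1-e^{-2s}}\,g)$, where $a,g\sim\mu$ are independent. Both marginals of $P_s$ are $\mu$. The squared distance $\|a-b\|^2$ has law $2(1-e^{-s})\chi^2_d$ under $P_s$, and law $2\chi_d^2$ under $\mu\otimes\mu$.

**(G1)** [24] The bilinear form $\int u(a)v(b)\,dP_s$ is diagonal in the orthonormal Hermite basis of $L^2(\mu)$, with eigenvalue $e^{-st}$ in degree $t$. The number $N_t$ of basis elements of degree $t$ satisfies $\sum_tN_tz^t=(1-z)^{-d}$.

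**(G2)** [24] A polynomial $G$ of degree at most $2t$ in independent standard Gaussians satisfies $\|G\|_p\le(p-1)^t\|G\|_2$ for $p\ge2$.

**(G3)** [25] Each of the events $\chi^2_d\le d-2\sqrt{dz}$ and $\chi_d^2\ge d+2\sqrt{dz}+2z$ has probability at most $e^{-z}$.

### A.3 Adding one row

**Lemma A.1.** *If $\mathcal M$ is $(\varepsilon,\delta)$-private, then, as measures,*
$$\mathcal M(B+b)=\xi_{B,b}\cdot\mathcal M(B)+\mathrm{err}_{B,b},$$
*where the function $\xi_{B,b}$ takes values in $[e^{-\varepsilon},e^\varepsilon]$ and the signed measure $\mathrm{err}_{B,b}$ has absolute mass at most $2\delta$.*

*Proof.* Let $p'$ and $p$ be densities of the two output laws with respect to their sum. Let $\xi$ be $p'/p$, clamped to $[e^{-\varepsilon},e^\varepsilon]$. Then
$$\int|p'-\xi p|=\int(p'-e^\varepsilon p)_++\int(e^{-\varepsilon}p-p')_+\le2\delta.$$
The output space is standard Borel, so the densities can be chosen jointly measurable. ∎

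## B Linear Queries: Proof of Theorem 5.1

**Step 1: The features are nearly orthogonal.** Consider two Gram matrices: that of the vectors $\Phi(b,y)$ for $(b,y)\in D_S$, and that of the vectors $\Phi^\pm(a,y)$ for $a$ in $D_R$ and $y\in[k]$. The signs cancel in the second matrix.

Each off-diagonal entry is an average of $m$ independent variables in $[-1,1]$. By (1) and separation, its mean is $0$ if the labels differ, and lies in $[0,n^{-2}]$ otherwise. By Hoeffding's inequality, it is more than $1/N$ from its mean with probability at most $2e^{-m/(2N^2)}\le2N^{-4}$. There are at most $N^2$ such entries, up to symmetry.

So with probability at least $1-2/N^2$, every row of both matrices has absolute sum at most $1+1/n+1\le3$. Call this event $\mathcal G$. On $\mathcal G$, both matrices have operator norm at most $3$.

**Step 2: The sketch is nearly Gaussian.** Fix features in $\mathcal G$. Let $\Phi_i$ be the sender's vectors, let $V=\sum_i\Phi_i$, and let $s_i=\langle C,\Phi_i\rangle$. With respect to $Q=\mathcal N(\eta V,I)$, the law of the sketch has density proportional to
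$$Y=\exp\Big(\eta\sum_i(\mathrm{clip}(s_i)-s_i)\Big).$$
Its total variation distance from $Q$ is $\frac12\mathbf E_Q|Y/\mathbf E_QY-1|\le\mathbf E_Q|Y-1|$.

Under $Q$, the $s_i$ are jointly Gaussian. They have unit variances, means of absolute value at most $3\eta\le1$, and a covariance matrix of norm at most $3$. We can have $Y<1$ only if some $s_i>M$. Therefore
$$\mathbf E_Q(1-Y)_+\le ne^{-(M-1)^2/2}\le n^{-3}.$$
For the other direction, put $\zeta=(M-1)/3\ge\eta$. Then $Y\le\prod_i(1+e^{\zeta(-s_i-M)})$. For every set $U$ of indices,
$$\mathbf E_Q\prod_{i\in U}e^{\zeta(-s_i-M)}\le e^{|U|(-\zeta(M-1)+3\zeta^2/2)}=e^{-|U|(M-1)^2/6}\le n^{-4|U|}.$$
Expanding the product gives $\mathbf E_Q(Y-1)_+\le(1+n^{-4})^n-1\le2n^{-3}$.

We can thus couple the sketch with a standard Gaussian vector $Z$, independent of the features, so that $\mathcal G$ holds and $C=\eta V+Z$ except with probability $2/N^2+3/n^3\le4/n^2$.

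**Step 3: The error of one query.** Let $\Psi=\sum_{(a,x),y}f(x,y)\Phi^\pm(a,y)$. When $C=\eta V+Z$,
$$\widehat{\mathrm{Sum}}(f)=\frac1m\sum_{l=1}^mX_l+\frac\Gamma\eta\langle\Psi,Z\rangle,\qquad X_l=\sum_jw_j\,\mathrm{Re}\big(\overline{U_{jl}}V_{jl}\big),$$
where $U_{jl}=\sum_{(a,x),y}f(x,y)\chi_{jl}(a,y)$ and $V_{jl}=\sum_{(b,y)\in D_S}\chi_{jl}(b,y)$. The $X_l$ are independent and identically distributed.

*Bias.* By (1),
$$\mathbf EX_l=\sum_{(a,x)\in D_R}\ \sum_{(b,y)\in D_S}f(x,y)K(\|a-b\|^2).$$
By Lemma 4.1, this is within $\alpha|J|+\Gamma$ of $\mathrm{Sum}(f)$.

*Feature error.* We have $|U_{jl}|\le N$ and $|V_{jl}|\le n$. By (1) and separation, $\mathbf E|U_{jl}|^2\le2N$. Thus $|X_l|\le\Gamma Nn$ and $\mathbf EX_l^2\le2\Gamma^2Nn^2$. Since $m\ge N^2$ and $z\le n$, Bernstein's inequality gives
$$\Big|\frac1m\sum_lX_l-\mathbf EX_1\Big|\le2\Gamma\sqrt{nz}+2\Gamma z\le4\Gamma\sqrt{nz}$$
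except with probability $2e^{-z}$.

*Privacy noise.* On $\mathcal G$ we have $\|\Psi\|^2\le3N$. So the Gaussian term has absolute value at most $(2M\Gamma/\varepsilon)\sqrt{6Nz}$, except with probability $2e^{-z}$.

Adding the three errors and taking a union bound over $\mathcal F$ proves the theorem. ∎

## C Lower Bounds: Proofs of Theorem 7.1 and Corollary 7.2

Here $k=1$, and we identify the tables with their multisets of identifiers, $A$ for R and $B$ for S.

### C.1 Every private sketch yields a kernel

Let $\Omega$ be a nonnegative finite combination of the measures $P_s$, with total mass $|\Omega|\le n/4$. *Experiment $\Omega$* draws three independent processes: a process of pairs $\Pi\sim\mathrm{Poi}(\Omega)$, and two background processes $A^\circ,B^\circ\sim\mathrm{Poi}((n/2-|\Omega|)\mu)$. The table $A$ consists of $A^\circ$ and the first coordinates of $\Pi$. The table $B$ consists of $B^\circ$ and the second coordinates. Finally, $C\sim\mathcal M(B)$.

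**Lemma C.1.** *Let $\Omega_0,\Omega_1$ be two such measures, and let $W=\Omega_1-\Omega_0$. Suppose $W=h\cdot(\mu\otimes\mu)+W'$, where $h\in L^2(\mu\otimes\mu)$ and*
$$\Big|\int u(a)v(b)\,dW'\Big|\le\lambda\|u\|_{L^2(\mu)}\|v\|_{L^2(\mu)}$$
*for all bounded measurable $u,v$. If $\mathcal M$ is $(\varepsilon,\delta)$-private with $\varepsilon\le1$ and $\delta\le n^{-2}$, then the laws of $(A,C)$ in the two experiments are at total variation distance at most*
$$\frac{3\|h\|_2}{n}+\frac{2\varepsilon\lambda}{\sqrt n}+\frac1n.$$

*Proof.* Fix a test $\varphi(A,C)\in[0,1]$, and let $F(A,B)=\mathbf E_{C\sim\mathcal M(B)}\varphi(A,C)$. For $\theta\in[0,1]$, run experiment $\Omega_0+\theta W$ and define
$$\kappa(a,b)=\mathbf E_\theta\big[F(A+a,B+b)-F(A+a,B)-F(A,B+b)+F(A,B)\big].$$
Apply (P1) to the three processes together. The derivative of each background intensity is minus the corresponding marginal of $W$. Hence
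$$\frac d{d\theta}\mathbf E_\theta F=\int\kappa\,dW.$$
It suffices to bound this integral for each $\theta$.

*The kernel is small in $L^2$.* Condition on $\Pi$, and view $(A^\circ,B^\circ)$ as one Poisson process on two copies of $\mathbf R^d$. Its intensity on each copy is at least $(n/4)\mu$, and the conditional variance of $F$ is at most $1/4$. In the $r=2$ term of (P2), keep only the pairs with one point in each copy. This gives
$$(n/4)^2\iint\big(\mathbf E[\nabla_a\nabla_bF\mid\Pi]\big)^2\,d\mu\,d\mu\le\tfrac14.$$
Averaging over $\Pi$ and using Jensen's inequality, we get $\|\kappa\|_2\le2/n$.

*The kernel is nearly an average of products.* For a fixed output value $o$, let
$$u_{\Pi,o}(a)=\mathbf E[\varphi(A+a,o)-\varphi(A,o)\mid\Pi].$$
Then $|u_{\Pi,o}|\le1$, and the $r=1$ term of (P2) gives $\|u_{\Pi,o}\|_2\le1/\sqrt n$. Given $\Pi$, the tables $A$ and $B$ are independent. Therefore
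$$\kappa(a,b)=\mathbf E\int u_{\Pi,o}(a)\,\big(\mathcal M(B+b)-\mathcal M(B)\big)(do).$$
By Lemma A.1, $\kappa=\kappa_1+\kappa_2$, where $|\kappa_2|\le2\delta$ everywhere and
$$\kappa_1(a,b)=\mathbf E\big[u_{\Pi,C}(a)\,(\xi_{B,b}(C)-1)\big].$$
For fixed $(\Pi,B,C)$, the integrand is a function of $a$ times a function of $b$. The second factor is at most $e^\varepsilon-1\le2\varepsilon$ in absolute value.

*Combining the bounds.* The product form gives $|\int\kappa_1\,dW'|\le2\varepsilon\lambda/\sqrt n$. Cauchy–Schwarz gives $|\iint\kappa_1h\,d\mu\,d\mu|\le(2/n+2\delta)\|h\|_2\le3\|h\|_2/n$. Finally, $|\int\kappa_2\,dW|\le2\delta\cdot n/2\le1/n$. These three integrals sum to $\int\kappa\,dW$. ∎

### C.2 Proof of Theorem 7.1

By padding with zeros, we may assume $d=\lceil48L\rceil$. Suppose first that $1/n\le\alpha\le1/2$. All $o(1)$ terms below are uniform in the parameters other than $n$.

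**A polynomial.** Set
$$s_*=\frac1{4c^2},\qquad t_*=\frac L{200},\qquad r=\Big\lceil\frac{\ln(1/\alpha)}{20}\Big\rceil,\qquad\sigma=\frac{s_*}r,\qquad\gamma=e^{\sigma t_*}.$$
Let $\Gamma_*=T_r(\gamma)$, and write
$$p(v)=\frac{T_r(\gamma v)}{\Gamma_*}=\sum_{j=0}^rp_jv^j,\qquad\|p\|_1=\sum_j|p_j|.$$
Then $p(1)=1$, $|p|\le1$ on $[0,1]$, and $|p|\le1/\Gamma_*$ on $[0,1/\gamma]$. The inequalities $\cosh rz\ge\cosh^rz$ and $\cosh z\le e^{z^2/2}$ give, respectively,
$$\Gamma_*\ge\gamma^r=e^{L/(800c^2)},\qquad\Gamma_*\ge\cosh\big(r\sqrt{2\sigma t_*}\big)\ge\tfrac12e^{\sqrt{rL}/(20c)}.\tag{2}$$
Taking the geometric mean shows that $\Gamma_*\ge\frac12e^{\Lambda/1600}$.

The nonzero coefficients of $T_r$ occur in every second degree and alternate in sign. Hence
$$\|p\|_1=\frac{|T_r(\mathrm i\gamma)|}{\Gamma_*}\le\frac{(\gamma+\sqrt{\gamma^2+1})^r}{\gamma^r}\le e^r\le e\,n^{0.05}.$$
We also have $\alpha\|p\|_1\le1/2$. Indeed, if $r=1$ then $p(v)=v$. If $r\ge2$, then $\ln(1/\alpha)>20$ and $r\le\frac1{10}\ln(1/\alpha)$.

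**The two experiments.** Let
$$\Delta=\min\Big\{\frac{\Gamma_*\sqrt n}{20\varepsilon},\ n^{0.9}\Big\},\qquad\Omega_1=\Delta\sum_{j:\,p_j>0}p_jP_{j\sigma},\qquad\Omega_0=\Delta\sum_{j:\,p_j<0}|p_j|P_{j\sigma}.$$
Then $|\Omega_1|-|\Omega_0|=\Delta$, and $|\Omega_1|+|\Omega_0|=\Delta\|p\|_1\le n/4$ for large $n$.

**They are hard to distinguish.** By (G1), $W=\Omega_1-\Omega_0$ has eigenvalue $\Delta p(e^{-\sigma t})$ in degree $t$. Let $h$ be the part of its Hermite expansion with $t<t_*$. Taking $z=1/2000$ in (G1), the number of terms in $h$ is at most
$$z^{-t_*}(1-z)^{-d}\le n^{0.1}.$$
So $\|h\|_2\le\Delta n^{0.05}\le n^{0.95}$. For $t\ge t_*$ we have $e^{-\sigma t}\le1/\gamma$, so Lemma C.1 applies with $\lambda=\Delta/\Gamma_*$. The two laws of $(A,C)$ are at distance at most $1/10+o(1)$.

**They satisfy the promise.** Each table has a $\mathrm{Poisson}(n/2)$ number of rows, so both have at most $n$ rows with probability $1-o(1)$. By (G3), each of the events $\chi^2_d<d/2$ and $\chi_d^2>2d$ has probability at most $e^{-d/16}\le n^{-3}$.

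Condition on the numbers of points. Any two points that do not form a pair of $\Pi$ are independent with law $\mu$. By a union bound, with probability $1-o(1)$, all their squared distances are at least $d$, while all pairs of $\Pi$ have squared distance at most $4s_*d=d/c^2$.

Multiply all identifiers by $c/\sqrt d$ before giving them to the scheme. This does not affect privacy. The tables are then $c$-separated, and their matches are exactly the pairs of $\Pi$.

**An accurate scheme distinguishes them.** In experiment $\Omega_i$, the number of pairs has mean and variance $|\Omega_i|\le e\Delta n^{0.05}$. Since $\Delta\ge\sqrt n/20$, it is within $\Delta/100$ of its mean with probability $1-o(1)$.

Suppose $E\le\Delta/5$. Each of the following holds with probability at least $2/3-o(1)$:

- in experiment $\Omega_0$, the estimate is at most $(1+\alpha)(|\Omega_0|+\Delta/100)+E$;
- in experiment $\Omega_1$, the estimate is at least $(1-\alpha)(|\Omega_1|-\Delta/100)-E$.

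The second threshold exceeds the first by
$$\Delta-\alpha\Delta\|p\|_1-\Delta/50-2E>0.$$
So a threshold test has advantage $1/3-o(1)$, a contradiction for large $n$. Hence $E>\Delta/5$, which gives the first bound.

A $(0,E)$-accurate scheme is also $(1/n,E)$-accurate. For $\alpha=1/n$ we have $r\ge L/20$, and the second inequality in (2) gives $\Gamma_*\ge\frac12n^{1/(90c)}$. This gives the second bound. ∎

### C.3 Proof of Corollary 7.2

Use the experiments above with $\alpha=1/n$, and give R's rows the value $x=1$. Add $\lfloor(|\Omega_0|+|\Omega_1|)/2\rfloor=o(n)$ exactly matching pairs with $x=-1$. Place them at fixed points, $c$ apart and far enough from the origin that the promise still holds with probability $1-o(1)$. Adding fixed rows preserves privacy with respect to $B$, so the bound $1/10+o(1)$ on the distance still applies.

Let $f(x,y)=x$ and $\mathcal F=\{f,-f\}$. With probability $1-o(1)$, we have $\mathrm{Sum}(f)\ge0.4\Delta$ in experiment $\Omega_1$, and $\mathrm{Sum}(f)\le-0.4\Delta$ in experiment $\Omega_0$. An answer with excess loss at most $\Delta/5$ therefore identifies the experiment, which gives the same contradiction. ∎

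## D The Phase Transition: Proof of Theorem 7.3

We plant a match for each sender row in turn. Privacy hides the high-degree part of each planted correlation. We cancel the low-degree part by changing the intensity of R's unmatched rows. Making the size of this change exponentially distributed gives exact cancellation, apart from truncation errors.

Throughout, $n$ is large. Set
$$\rho=e^{-400},\qquad d=\lceil192\rho^{-2}L\rceil,\qquad t=\lfloor L/200\rfloor,\qquad c_0=\sqrt{\frac{1-\rho/4}{1-\rho/2}}.$$
Larger dimensions follow by padding, so $d_0=192\rho^{-2}$ suffices. In this appendix, $m=\lfloor n/6\rfloor$.

### D.1 The low-degree part

Let $p(a,b)$ be the density of $P_{400}$, which has correlation $\rho$, with respect to $\mu\otimes\mu$. Let $G(a,b)$ be the part of its Hermite expansion with degrees at most $t$. Then $G$ integrates to $1$ in either variable. By (G1), the kernel $p-G$ has operator norm $\rho^{t+1}\le n^{-2}$. Also,
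$$\|G\|_2^2=\sum_{j\le t}\rho^{2j}N_j\le10^{4t}(1-10^{-4}\rho^2)^{-d}\le10^{4t}n^{0.04}.$$
By (G2), $\|G\|_{100}\le9900^t\,n^{0.02}\le n^{0.1}$. So the truncation $H=G\cdot\mathbf 1[|G|\le n^{0.2}]$ satisfies
$$\|G-H\|_1\le\|G\|_{100}^{100}\big/n^{0.2\cdot99}\le n^{-9}.\tag{3}$$

### D.2 The construction

For $i\in[m]$, independently draw pairs $(a_i,b_i)\sim P_{400}$ and exponential variables $\tau_i$ of mean $1$. The sender's table is $B=\{b_1,\dots,b_m\}$, and $C\sim\mathcal M(B)$. Put $\bar\tau=n^{0.1}$ and $I_0\equiv4m$. Define recursively
$$g_i(a)=H(a,b_i)\,\mathbf 1[I_{i-1}(a)\ge2m],\qquad I_i=I_{i-1}-\min\{\tau_i,\bar\tau\}\,g_i.$$
Then $m\le I_i\le n^{1.3}$ everywhere. Let $A_i$ consist of $a_1,\dots,a_i$ together with a process $\mathrm{Poi}(I_i\mu)$. The two instances will be $(A_0,B)$ and $(A_m,B)$.

**Lemma D.1.** *For each $i$, $\mathbf E\,\|G(\cdot,b_i)-g_i\|_{L^1(\mu)}\le n^{-8}$.*

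*Proof.* By (3), every $a$ outside a set of measure $2n^{-9}$ satisfies $\int H(a,b)\,\mu(db)\in[1/2,3/2]$. Fix such an $a$. If $j$ is the first index with $I_j(a)<2m$, then
$$\sum_{l\le j}\min\{\tau_l,\bar\tau\}H(a,b_l)>2m.$$
The summands are independent, have absolute value at most $n^{0.3}$, and have mean at most $3/2$. By Hoeffding's inequality and a union bound, such an index exists with probability at most $m\exp(-m/(8n^{0.6}))\le n^{-9}$. The expectation in the lemma is therefore at most $n^{-9}+n^{0.2}\cdot3n^{-9}\le n^{-8}$. ∎

### D.3 One planted match is undetectable

**Lemma D.2.** *The laws of $(A_{i-1},C)$ and $(A_i,C)$ are at total variation distance $O(n^{-3/2})$.*

*Proof.* Fix a test $\varphi$ with values in $[0,1]$. Condition on $b_j$ for all $j\ne i$, and on $(a_j,\tau_j)$ for all $j<i$. This fixes $I=I_{i-1}$ and $B'=B-b_i$. Write $b=b_i$ and $g_b=g_i$. The point $b$ still has law $\mu$. Let
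$$\psi(A,C)=\varphi(A+a_1+\dots+a_{i-1},\,C).$$
For $s\in[0,\bar\tau]$, take $A\sim\mathrm{Poi}((I-sg_b)\mu)$ and $C\sim\mathcal M(B'+b)$ independently, and define
$$F(s,b)=\mathbf E\,\psi(A,C),\qquad F^+(s,a,b)=\mathbf E\,\psi(A+a,C).$$

Given $b$, the mean of the test on $(A_i,C)$ is within $e^{-\bar\tau}$ of
$$\int_0^{\bar\tau}e^{-s}\int p(a,b)\,F^+(s,a,b)\,\mu(da)\,ds.\tag{4}$$
Its mean on $(A_{i-1},C)$ is $F(0,b)$. By (P1), $\partial_sF=-\int g_b\,(F^+-F)\,d\mu$. Therefore
$$-\partial_s\big(e^{-s}F\big)=e^{-s}\Big[\int g_bF^+\,d\mu+\Big(1-\int g_b\,d\mu\Big)F\Big].$$
Integrate over $[0,\bar\tau]$, and recall that $\int G(a,b)\,\mu(da)=1$. This shows that $F(0,b)$ is within $e^{-\bar\tau}+2\|G(\cdot,b)-g_b\|_{L^1(\mu)}$ of
$$\int_0^{\bar\tau}e^{-s}\int G(a,b)\,F^+(s,a,b)\,\mu(da)\,ds.\tag{5}$$

We now compare (4) and (5) on average over $b$. Fix $s$, and let $Q=\mathrm{Poi}(I\mu)\otimes\mathcal M(B')$, which depends on neither $a$ nor $b$. Let $Y_b$ be the density of $\mathrm{Poi}((I-sg_b)\mu)$ with respect to $\mathrm{Poi}(I\mu)$. By (P3), $\mathbf E_QY_b^2\le\exp(n^{0.6}/m)\le4$. By Lemma A.1, $F^+(s,a,b)$ is within $2\delta$ of
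$$\mathbf E_Q\big[\psi(A+a,C)\cdot Y_b(A)\,\xi_{B',b}(C)\big].$$
For fixed $(A,C)$, the first factor is a function of $a$ alone and is bounded by $1$. The second factor is a function of $b$ alone. By Jensen's inequality, its $L^2(\mu)$ norm has $Q$-expectation at most $2e^\varepsilon$. The operator norm bound on $p-G$ now gives
$$\Big|\iint(p-G)\,F^+\,d\mu\,d\mu\Big|\le2e^\varepsilon n^{-2}+2\delta\|p-G\|_1=O(n^{-3/2}),$$
where we used $e^\varepsilon\le\sqrt n$ and $\|p-G\|_1\le1+n^{0.1}$. Integrate over $s$, remove the conditioning, and apply Lemma D.1. ∎

Summing over $i$, the laws of $(A_0,C)$ and $(A_m,C)$ are at distance $O(n^{-1/2})$.

### D.4 The instances satisfy the promise

Call two points *near* if their squared distance is at most $2d(1-\rho/2)$, and *far* if it is at least $2d(1-\rho/4)$. Apply (G3) with $z=d\rho^2/64\ge3L$. Two independent points with law $\mu$ are far except with probability $n^{-3}$. A planted pair has squared distance at most $2d(1-\rho)(1+\rho/2)$, and so is near, except with probability $n^{-3}$.

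For $(A_0,B)$, a union bound shows that with probability $1-o(1)$, $|A_0|\le n$ and all points are pairwise far.

For $(A_m,B)$, each of the following holds with probability $1-o(1)$.

- $A_m$ has at most $n$ points, and they are pairwise far. This event depends only on $A_m$, whose law is within $O(n^{-1/2})$ of the law of $A_0$.
- The points of $B$ are pairwise far, and each $a_i$ is near $b_i$ and far from every other $b_j$.
- Every other point of $A_m$ is far from all of $B$. Indeed, $I_m\le n^{1.3}$, so the expected number of exceptions is at most $n^{1.3}\cdot m\cdot n^{-3}=o(1)$.

Divide all identifiers by $\sqrt{2d(1-\rho/2)}$, and condition each instance on its events above. The conditioning changes each law by $o(1)$. Both instances are now $c_0$-separated, and hence $c$-separated. The first has an empty join, and the second matches every row of $B$. ∎
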